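\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sD}{\delta_{\mathrm S}}
\newcommand{\Da}{\mathcal{D}_{\alpha}}
\newcommand{\So}{\mathcal{S}_o}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bU}{\bar U}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\leqc}{\preccurlyeq}

\title{Uniform Optimality in Parallel Sequential Change Detection:
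Exact Conditions and the Sharp Price of False Discovery Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $K$ parallel data streams with separate change points, where a detected stream is switched off for good and a compound posterior risk must stay below a level $\alpha$ at all times. Lu, Chen and Li proved that a myopic ranking rule is uniformly optimal, that is, best at every time simultaneously, if the streams are identically distributed and the risk is a monotone function of the retained streams. We go beyond both restrictions. First, for risks of the retained streams, we remove one of their monotonicity assumptions, strengthen the conclusion to pathwise domination, and give a condition on the streams that is sufficient and, in nondegenerate models, necessary. Second, we treat the local false discovery rate, which their theorem excludes, for any number of heterogeneous streams. As $\alpha\to0$, we find the smallest achievable distance from uniform optimality, with its exact constant, and prove that the myopic rule attains it. A rule that gains a fixed fraction of this distance at one time must lose an unbounded multiple of it earlier. Finally, in terms of accumulated delay, the myopic rule is optimal for all deadlines at once up to an additive error that is bounded per stream and tends to zero for fixed $K$.
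\end{abstract}

\section{Introduction}

The goal of sequential change detection is to react quickly when the law of incoming data changes, while raising few false alarms. For one stream, the theory goes back to \cite{page,shiryaev}, and the Bayesian problem is solved by thresholding the posterior probability of a change; see \cite{tv} for its asymptotic analysis and \cite{survey} for a survey of extensions to many streams.

In the parallel version of the problem, the streams change at separate times, and a stream is no longer observed after its change has been declared. Examples are radio channels that become occupied \cite{czp} and test items that leak \cite{cl}. Errors are measured across streams, for instance by the local false non-discovery rate (LFNR) of the retained streams or the local false discovery rate (LFDR) of the detected ones. A bound on such a risk couples the decisions and turns the problem into one of high-dimensional stochastic control.

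Chen and Li \cite{cl} discovered that this control problem can have a myopic solution. For identically distributed streams with a geometric prior, the rule that keeps as many streams as the LFNR bound permits is optimal at all times simultaneously. The main theorem of Lu, Chen and Li \cite[Theorem~3]{lcl} extends this \emph{uniform optimality} to general priors, time-varying distributions, and a class of monotone risks and utilities. To our knowledge, it is the most general result of its kind.

That theorem has two restrictions. The streams must be identically distributed, a condition that \cite{cl} expected to be necessary. Also, the risk may depend only on the retained streams, which excludes LFDR. The theory of LFDR control was left open in \cite[Remark~4.1]{cl}. In \cite{lcl}, the myopic LFDR rule is shown to be optimal one step ahead, and a three-stream example with $\alpha=0.51$ shows that a uniformly optimal rule need not exist. These results do not say how far the rule is from uniform optimality, or whether another rule comes closer. Yet the main simulation study of \cite{lcl} uses LFDR, and its case study uses LFDR with heterogeneous streams.

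Related work on false discoveries uses other criteria. Chen, Zhang and Poor \cite{czp} and Nitzan, Halme and Koivunen \cite{nhk} control a false discovery rate aggregated over time and analyze the leading term of the average delay. Dandapanthula and Ramdas \cite{dr} prove first-order minimax optimality for a fixed number of Gaussian streams under a non-Bayesian error criterion. The differences between rules studied here are of lower order than that leading term.

This paper makes the following contributions. Write $A=\log\{(1-\alpha)/\alpha\}$.
\begin{itemize}
\item We strengthen \cite[Theorem~3]{lcl} and prove a converse (Theorem~\ref{thm:exact}). The risk need not increase when a stream is added, and the myopic rule dominates every competitor along the whole path. The streams need only share their hazards and the laws of their likelihood ratios, and in nondegenerate models this condition cannot be weakened.

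\item Our main result (Theorem~\ref{thm:main}) extends the theory to LFDR with heterogeneous streams. We measure distance from uniform optimality by the largest regret over time. As $\alpha\to0$, uniformly in $K\ge2$, its minimum over all rules is asymptotic to an explicit quantity $\Gamma$, and the myopic rule attains this minimum. We have $\Gamma/K\to0$ but $\Gamma>0$. Thus the myopic rule is asymptotically uniformly optimal, while exact uniform optimality fails in every model of the class. We also show that any rule gaining $\varepsilon\Gamma$ over the myopic rule at one time loses $A^{c\varepsilon}\Gamma$ at an earlier time.

\item For the delay accumulated up to a deadline, the myopic LFDR rule is optimal for all deadlines at once, up to $CK\min\{1,K A^{-1/2}\log^4A\}$ (Theorem~\ref{thm:cum}). For fixed $K$ this error vanishes, although the total delay diverges.
\end{itemize}

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:proc} describes the procedures. The results are stated in Section~\ref{sec:theory} and applied to two models in Section~\ref{sec:case}. Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

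\section{Problem Setup}\label{sec:setup}

\subsection{Model Assumptions}
We use the model of \cite{lcl}, except that the priors may differ between streams. There are $K\ge2$ streams with independent change points $\tau_k\in\{0,1,\dots,\infty\}$. Let
\[
\pi_{k,t}=\PP(\tau_k=t),\qquad \bar\pi_{k,t}=\PP(\tau_k\ge t),\qquad h_{k,t}=\pi_{k,t}/\bar\pi_{k,t},
\]
where the hazard $h_{k,t}$ is set to $1$ if $\bar\pi_{k,t}=0$. Conditionally on the change points, the observations $X_{k,t}$, $t\ge1$, are independent, with density $p_{k,t}$ if $t\le\tau_k$ and $q_{k,t}$ if $t>\tau_k$. The likelihood ratio is $L_{k,t}=q_{k,t}(X_{k,t})/p_{k,t}(X_{k,t})\in[0,\infty]$.

\subsection{Detection Procedures}
A procedure $\delta$ is a sequence of active sets $\{1,\dots,K\}=S_1\supset S_2\supset\cdots$. The variable $X_{k,t}$ is observed only if $k\in S_t$. The set $S_{t+1}$ is measurable with respect to the $\sigma$-field $\cF_t$ generated by the observations and active sets up to time $t$ and by an independent random seed. All results remain true if the seed is disallowed. The detection time of stream $k$ is $N_k=\sup\{t:k\in S_t\}$.

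Let $\cG_t\supset\cF_t$ be generated by the seed and all $X_{k,s}$ with $s\le t$, observed or not, and put
\[
W_{k,t}=\PP(\tau_k<t\mid\cG_t).
\]
By independence, $W_{k,t}$ is a function of $X_{k,1},\dots,X_{k,t}$. It does not depend on $\delta$, and it equals $\PP(\tau_k<t\mid\cF_t)$ on $\{k\in S_t\}$.

\subsection{Performance Measures and Optimality Criteria}
The risk $R_t$ and the utility $U_t$ are measurable functions of $(W_{k,t})_{k\in S_t}$, $S_t$ and $S_{t+1}$. Let $\Da$ be the class of procedures with $R_t\le\alpha$ almost surely for every $t$, and write $\bU_t(\delta)=\EE\,U_t(\delta)$. We keep the standing assumption of \cite{lcl}.

\begin{assump}\label{as:feas}
In every state, at least one of the choices $S_{t+1}=\emptyset$ and $S_{t+1}=S_t$ gives $R_t\le\alpha$. Each $U_t$ is bounded.
\end{assump}

\begin{definition}
The regret of $\delta\in\Da$ at time $t$, and its uniform regret, are
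\[
\Delta_t(\delta)=\sup_{\delta'\in\Da}\bU_t(\delta')-\bU_t(\delta),\qquad \Delta(\delta)=\sup_{t\ge1}\Delta_t(\delta).
\]
The procedure is uniformly optimal if $\Delta(\delta)=0$.
\end{definition}

This is the notion of uniform optimality used in \cite{lcl}. Note that the competitor $\delta'$ may be chosen anew for each $t$.

\subsection{Examples of Performance Measures}

\begin{example}[False non-discoveries]\label{ex:fnp}
Let $\mathrm{FNP}_t=\sum_{k\in S_{t+1}}\ind(\tau_k<t)/(|S_{t+1}|\vee1)$. Its posterior mean is $\mathrm{LFNR}_t$. For $\beta\in(0,1)$, one may instead control the exceedance probability $\PP(\mathrm{FNP}_t>\beta\mid\cF_t)$.
\end{example}

\begin{example}[False discoveries and delay]\label{ex:fdr}
The local false discovery rate and the incremental average detection delay are
\[
\mathrm{LFDR}_t=\frac{\sum_{k\in S_t\setminus S_{t+1}}(1-W_{k,t})}{|S_t\setminus S_{t+1}|\vee1},\qquad
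\mathrm{IADD}_t=\sum_{k\in S_{t+1}}W_{k,t}.
\]
Since $\EE\,\mathrm{IADD}_t=\sum_k\PP(\tau_k<t<N_k)$, summing over $t$ gives the expected total delay.
\end{example}

\section{Sequential Decision Procedures}\label{sec:proc}

\subsection{Posterior Probabilities}
Bayes' formula gives $W_{k,0}=0$ and
\begin{equation}\label{eq:rec}
W_{k,t+1}=\Psi(a,L_{k,t+1}),\qquad a=h_{k,t}+(1-h_{k,t})W_{k,t},\qquad \Psi(a,l)=\frac{al}{al+1-a}.
\end{equation}
Here $\Psi(0,\cdot)=0$, $\Psi(1,\cdot)=1$, and $\Psi(a,\infty)=1$ for $a>0$. When the hazards lie in $(0,1)$ and the likelihood ratios in $(0,\infty)$, the log-odds $\Lambda_{k,t}=\log\{W_{k,t}/(1-W_{k,t})\}$ satisfy
\begin{equation}\label{eq:odds}
e^{\Lambda_{k,t}}=\bar\pi_{k,t}^{-1}\sum_{s=0}^{t-1}\pi_{k,s}\prod_{r=s+1}^tL_{k,r}.
\end{equation}

\subsection{The Myopic Procedure}
The procedure $\sD$ of \cite[Algorithms 3 and 4]{lcl} acts as follows at each time $t$.
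\begin{enumerate}
\item Rank the active streams by increasing $W_{k,t}$, breaking ties by index.
\item For $n=0,\dots,|S_t|$, evaluate the risk and utility of retaining the first $n$ streams.
\item Among the $n$ with risk at most $\alpha$, take the largest maximizer of the utility, and retain the first $n$ streams.
\end{enumerate}
By Assumption~\ref{as:feas}, $\sD$ is well defined and belongs to $\Da$.

Suppose that $R_t=\mathrm{LFDR}_t$, $U_t=-\mathrm{IADD}_t$ and all $W_{k,t}\in(0,1)$. Then $\sD$ deactivates as many streams as the constraint allows. We will compare it with the procedure $\delta_0\in\Da$ that stops each stream at Shiryaev's time \cite{shiryaev,nhk}
\[
T_k=\inf\{t\ge1:W_{k,t}\ge1-\alpha\}=\inf\{t\ge1:\Lambda_{k,t}\ge A\}.
\]
It is always feasible to deactivate all streams with $W_{k,t}\ge1-\alpha$. Hence
\begin{equation}\label{eq:earlier}
N_k\le T_k\ \text{ under }\sD,\qquad\text{and so}\qquad \bU_t(\sD)\ge\bU_t(\delta_0)\ \text{ for all }t.
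\end{equation}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Exact Uniform Optimality}\label{sec:exact}
Let $\So$ be the set of nondecreasing vectors with entries in $[0,1]$ and length between $0$ and $K$, and let $[\vv]$ be the nondecreasing rearrangement of $\vv$. Following \cite{cl}, write $\ww\leqc\vv$ if $\dim\ww\ge\dim\vv$ and $w_i\le v_i$ for all $i\le\dim\vv$. Following \cite{lcl}, call a function on $\So$ \emph{entrywise increasing} (or decreasing) if it is so in the coordinatewise order on vectors of each fixed length. Call it \emph{appending increasing} if deleting the last entry never increases its value. Put $V_t(\delta)=[(W_{k,t})_{k\in S_{t+1}}]$.

\begin{assump}\label{as:mono}
$R_t=\tilde r_t(V_t)$ and $U_t=\tilde u_t(V_t)$, where $\tilde r_t$ is entrywise increasing, and $\tilde u_t$ is entrywise decreasing and appending increasing.
\end{assump}

\begin{assump}\label{as:equiv}
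For each $t\ge1$, neither $h_{k,t}$ nor the law of $L_{k,t+1}$ under $p_{k,t+1}$ depends on $k$.
\end{assump}

\begin{thm}\label{thm:exact}
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:feas}--\ref{as:equiv} hold and let $\delta\in\Da$. On an extension of the probability space there is a process $(\hat V_t)_{t\ge1}$, distributed as $(V_t(\sD))_{t\ge1}$, such that almost surely $\hat V_t\leqc V_t(\delta)$ for all $t$. Consequently, $\sD$ maximizes $\EE\,H(U_1,U_2,\dots)$ over $\Da$ for every bounded, measurable, coordinatewise increasing $H$. In particular, $\sD$ is uniformly optimal.
\item[(b)] Suppose that all hazards lie in $(0,1)$, that $p_{k,t}$ and $q_{k,t}$ define equivalent measures, and that every $\log L_{k,t}$ has support $\mathbb R$. If Assumption~\ref{as:equiv} fails, then there are a risk and a utility satisfying Assumptions~\ref{as:feas} and~\ref{as:mono}, with $\tilde r_t$ also appending increasing, for which no uniformly optimal procedure exists.
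\end{enumerate}
\end{thm}

Part (a) contains \cite[Theorem~3]{lcl}, which also requires identically distributed streams and an appending increasing risk. Its proof is a direct form of the monotone coupling in \cite{cl,lcl}; see also \cite{kko}. The exceedance risk of Example~\ref{ex:fnp} is newly covered. It is entrywise increasing, but for $\beta=1/2$ it takes the value $w$ at $(w)$ and $w^2$ at $(w,w)$, so it is not appending increasing. Part (b) gives a precise form to the necessity anticipated in \cite{cl}. It also shows that a general theory for heterogeneous streams has to allow positive regret.

\subsection{Sharp Uniform Optimality under False Discovery Control}\label{sec:fdr}
From now on, $R_t=\mathrm{LFDR}_t$ and $U_t=-\mathrm{IADD}_t$. Assumptions~\ref{as:mono} and~\ref{as:equiv} are replaced by a regularity condition on each stream separately. Fix $\kappa\ge2$.

\begin{assump}\label{as:reg}
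For every $k$, the following hold.
\begin{enumerate}
\item[(i)] $\pi_{k,t}=\rho_k\theta_k(1-\theta_k)^t$ for $0\le t<\infty$, where $\theta_k\in[1/\kappa,1-1/\kappa]$ and $\rho_k\in[1/\kappa,1-1/\kappa]\cup\{1\}$.
\item[(ii)] $p_{k,t}=p_k$ and $q_{k,t}=q_k$ define equivalent measures. For $X\sim q_k$, the variable $\ell_k=\log\{q_k(X)/p_k(X)\}$ has a Lebesgue density bounded by $\kappa$, and $\EE e^{|\ell_k|/\kappa}\le\kappa$.
\end{enumerate}
\end{assump}

Let $d_k=-\log(1-\theta_k)$ if $\rho_k=1$, and $d_k=0$ otherwise. Put $D_k=\EE\ell_k+d_k$ and $\sigma_k^2=A\operatorname{Var}(\ell_k)/D_k$. With $\phi$ and $\Phi$ the standard normal density and distribution function, define
\[
f_k(t)=\frac{\rho_k}{\sigma_k}\,\phi\Big(\frac{D_kt-A}{\sigma_k}\Big),\qquad
F_k(t)=\rho_k\,\Phi\Big(\frac{D_kt-A}{\sigma_k}\Big),
\]
and let $f=\sum_kf_k$ and $F=\sum_kF_k$. Let $B_k(t)$ be a sum of independent Bernoulli variables with means $F_j(t)$, $j\ne k$. Set
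\begin{equation}\label{eq:Gamma}
\gamma_t=\sum_{k=1}^Kf_k(t)\,\EE\log\Big(1+\frac{B_k(t)}{1+f(t)}\Big),\qquad \Gamma=\max_{t\in\{1,2,\dots\}}\gamma_t .
\end{equation}

Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$. Every $o(1)$ is bounded by a function of $(\alpha,\kappa)$ that tends to zero as $\alpha\to0$. Thus $K$ and the streams may vary with $\alpha$ in any way.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:reg}, the following hold as $\alpha\to0$, uniformly in $K\ge2$.
\begin{enumerate}
\item[(a)] $\sup_{t\ge1}|\Delta_t(\sD)-\gamma_t|=o(\Gamma)$, and $0<\Gamma\le CKA^{-1/2}\log(K\wedge A)$.
\item[(b)] The myopic procedure asymptotically minimizes the uniform regret:
\[
\Delta(\sD)=(1+o(1))\inf_{\delta\in\Da}\Delta(\delta)=(1+o(1))\,\Gamma .
\]
\item[(c)] Let $\varepsilon\in(0,1)$ and let $\alpha$ be small enough in terms of $\varepsilon$ and $\kappa$. If $\delta\in\Da$ satisfies $\bU_t(\delta)\ge\bU_t(\sD)+\varepsilon\Gamma$ for some $t$, then
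\[
\bU_s(\delta)<\bU_s(\sD)-A^{c\varepsilon}\,\Gamma\qquad\text{for some }s<t .
\]
\end{enumerate}
\end{thm}

We comment on the three parts. By (a), the regret per stream vanishes uniformly in time, in $K$, and in the composition of the streams. By (b), no uniformly optimal procedure exists in any of these models when $\alpha$ is small, and neither the rate nor the constant in $\Delta(\sD)\sim\Gamma$ can be improved by another procedure. By (c), among all procedures with uniform regret $O(\Gamma)$, the myopic one is best at every time up to $o(\Gamma)$. The procedures that beat it at a chosen time resemble superefficient estimators, which pay for a gain at one point with a much larger loss elsewhere.

Formula \eqref{eq:Gamma} can be read as follows. At time $t$, about $f(t)$ streams lie in each unit interval of log-odds near $A$, and about $B_k(t)$ lie far above $A$. A procedure aimed at time $t$ can postpone the latter detections. Declaring $n$ of them together with one doubtful stream lowers the threshold for that stream by $\log(1+n)$, and the postponed detections must be shared among the doubtful streams.

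\begin{corollary}\label{cor:iid}
Suppose in addition that the streams are identically distributed, with $\rho_k=\rho$ and $\sigma_k=\sigma$. If $K$ is fixed, then as $\alpha\to0$ both $\Delta(\sD)$ and $\inf_{\delta\in\Da}\Delta(\delta)$ are asymptotic to
\[
\frac{K\rho}{\sigma}\max_{z\in\mathbb R}\ \phi(z)\,\EE\log\big\{1+\mathrm{Bin}(K-1,\rho\Phi(z))\big\}.
\]
If $K\to\infty$ at any rate, then both are asymptotic to $K\rho\log(K\wedge\sqrt A)/(\sqrt{2\pi}\,\sigma)$.
\end{corollary}

\subsection{Implications for Aggregated Delay}\label{sec:agg}
The quantity $-\sum_{s\le t}\bU_s(\delta)$ is the expected delay accumulated up to the deadline $t$. Without a deadline, it is of order $KA$ for $\sD$. The next result shows that a competitor's gains and losses almost cancel when they are added up.

\begin{thm}\label{thm:cum}
Under Assumption~\ref{as:reg}, for all $K\ge2$ and all $\alpha$ small enough in terms of $\kappa$,
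\[
\sup_{t\ge1}\ \sup_{\delta\in\Da}\ \sum_{s=1}^t\big\{\bU_s(\delta)-\bU_s(\sD)\big\}\le CK\min\Big\{1,\frac{K\log^4A}{\sqrt A}\Big\}.
\]
\end{thm}

The right-hand side tends to zero if $K\le A^{1/5}$. By summation by parts, the same bound holds for the aggregated utility $\sum_sb_s\bU_s$ with any nonincreasing weights $b_s\in[0,1]$.

\begin{remark}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:cum} use only that $\sD\in\Da$ and \eqref{eq:earlier}. Both theorems therefore hold for every procedure in $\Da$ that never stops a stream later than $T_k$, including $\delta_0$. The advantage of $\sD$ over $\delta_0$ at any given time is $o(\Gamma)$.
\end{remark}

\section{Two Case Studies: Gaussian Streams and Spectrum Sensing}\label{sec:case}
Theorem~3 of \cite{lcl} applies to neither of the two experiments in the main text of that paper. Both models satisfy Assumption~\ref{as:reg}.

In the simulation model, $N(0,1)$ changes to $N(1,1)$ and $\rho=0.8$. Hence $D_k=1/2$ and $\sigma^2=2A$. As $\alpha\to0$ and $K\to\infty$, Corollary~\ref{cor:iid} gives
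\[
\Delta(\sD)\sim\inf_{\delta\in\Da}\Delta(\delta)\sim\frac{0.4\,K\log(K\wedge\sqrt A)}{\sqrt{\pi A}} .
\]

In the spectrum sensing model, the variance of a circular complex Gaussian signal is multiplied by $1+a_k$ at the change, where $a_k\in[1/2,1]$, and $\rho_k=0.9$. Then $\ell_k=a_k\xi-\log(1+a_k)$ with $\xi$ standard exponential, so $D_k=a_k-\log(1+a_k)$ and $\sigma_k^2=Aa_k^2/D_k$. Theorems~\ref{thm:main} and~\ref{thm:cum} hold uniformly over all choices of the $a_k$. If the $a_k$ are equally spaced over $[1/2,1]$ and $K\ge A$, then the times $A/D_k$ have spacings of order $A/K$. In this case \eqref{eq:nstar} and Lemma~\ref{lem:size} below show that $\Gamma$ has exact order $KA^{-1}\log A$. This is smaller than for identical streams by a factor of order $\sqrt A$.

\section{Conclusions}\label{sec:conc}
For monotone risks of the retained streams, we identified the nondegenerate models in which uniform optimality always holds. For the local false discovery rate, we determined how closely it can be approached with heterogeneous streams, and showed that the myopic rule is asymptotically as close as any rule.

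Several questions remain. The results for LFDR are asymptotic in $\alpha$ and their remainders decay slowly, so $\Gamma$ should not be used as a numerical approximation at conventional levels. We have not determined the smallest uniform regret for fixed $\alpha$, for discrete likelihood ratios, or for LFNR control when Assumption~\ref{as:equiv} fails.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Results in Section~\ref{sec:exact}}

Given $\cG_t$, the variables $X_{k,t+1}$ are independent, with densities $aq_{k,t+1}+(1-a)p_{k,t+1}$ and $a$ as in \eqref{eq:rec}. Hence the $W_{k,t+1}$ are conditionally independent, with laws $P_{k,t}(W_{k,t},\cdot)$ for certain Markov kernels $P_{k,t}$.

Let $\nu$ be the law of $L_{k,t+1}$ under $p_{k,t+1}$. Its law under $q_{k,t+1}$ is $l\,\nu(dl)$ on $[0,\infty)$, with the remaining mass at $\infty$. Therefore $P_{k,t}$ is determined by $h_{k,t}$ and $\nu$. The second law is stochastically larger than $\nu$, as one sees by comparing the masses of $(x,\infty]$ for $x\ge1$ and of $[0,x]$ for $x<1$. Since $\Psi$ is increasing in both arguments, $P_{k,t}(w,\cdot)$ is stochastically increasing in $w$.

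\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Because $\tilde u_t$ is appending increasing, $\sD$ maps the ordered vector $\ww$ of active posteriors to its longest initial segment $J_t(\ww)$ of risk at most $\alpha$. We claim that
\begin{equation}\label{eq:J}
\ww\leqc\ww',\quad \vv\text{ a subvector of }\ww',\quad \tilde r_t(\vv)\le\alpha\qquad\Longrightarrow\qquad J_t(\ww)\leqc\vv .
\end{equation}
Indeed, with $l=\dim\vv$, we have $w_i\le w_i'\le v_i$ for $i\le l$. So $\tilde r_t(w_1,\dots,w_l)\le\alpha$, and $J_t(\ww)$ has length at least $l$.

By Assumption~\ref{as:equiv}, the kernel $P_{k,t}$ is the same for all $k$ when $t\ge1$. Let $Q_t(w,\cdot)$ be the quantile function of $P_{k,t}(w,\cdot)$; it is increasing in $w$. Let $\ww_t=[(W_{k,t})_{k\in S_t}]$ under $\delta$, and set $\hat\ww_1=\ww_1$. Suppose that $\hat\ww_t\leqc\ww_t$ has been constructed, and put $\hat V_t=J_t(\hat\ww_t)$. By \eqref{eq:J},
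\[
\hat V_t=(\hat v_1,\dots,\hat v_n)\leqc V_t(\delta)=(v_1,\dots,v_l).
\]
Apply the randomized probability integral transform to the next posteriors of the $l$ streams retained by $\delta$, using auxiliary variables independent of the data. Add $n-l$ fresh uniform variables. This gives $\xi_1,\dots,\xi_n$ that are independent and uniform given the past of the construction, and such that the stream at $v_i$ moves to $Q_t(v_i,\xi_i)$ for $i\le l$. Define
\[
\hat\ww_{t+1}=\big[(Q_t(\hat v_i,\xi_i))_{i\le n}\big].
\]
For every $x$, this vector has at least as many entries in $[0,x]$ as $\ww_{t+1}$, which means $\hat\ww_{t+1}\leqc\ww_{t+1}$. The chain $(\hat\ww_t)$ has the same initial law and transitions as the ordered active posteriors under $\sD$. This gives the coupling. Finally, $\tilde u_t(\hat V_t)\ge\tilde u_t(\hat v_1,\dots,\hat v_l)\ge\tilde u_t(V_t(\delta))$ for all $t$, which gives the remaining claims.
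\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
The law $P_{k,t}(1/2,\cdot)$ has mean $a=(1+h_{k,t})/2$, so it determines $h_{k,t}$. As $\Psi(a,\cdot)$ is injective, it then determines the mixture law $(al+1-a)\nu(dl)$ of $L_{k,t+1}$, and hence $\nu$. If Assumption~\ref{as:equiv} fails, it follows that $P_{j,t}(1/2,\cdot)\ne P_{k,t}(1/2,\cdot)$ for some $j,k$ and $t\ge1$. After exchanging $j$ and $k$ if necessary, there is a continuous, strictly decreasing $\chi:[0,1]\to[1,2]$ with $P_{j,t}\chi(1/2)<P_{k,t}\chi(1/2)$. By dominated convergence, both sides are continuous in the starting point. Thus $P_{j,t}\chi(w)<P_{k,t}\chi(w')$ for all $w,w'$ in an open interval $I\ni1/2$.

Take $\tilde u_s(\vv)=\sum_i\chi(v_i)$ for all $s$. Take $\tilde r_t(\vv)=\alpha+\dim\vv-1$, and $\tilde r_s\equiv\alpha$ for $s\ne t$. The only constraint is then $|S_{t+1}|\le1$. A uniformly optimal procedure must retain all streams before time $t$, and at time $t$ it must retain a stream with the smallest posterior.

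Let $\Omega$ be the event that $W_{j,t},W_{k,t}\in I$ and $W_{j,t}$ is the strictly smallest posterior. The posteriors are independent and, by \eqref{eq:rec}, have support $[0,1]$. So $\PP(\Omega)>0$. On $\Omega$ the procedure retains $j$. Retaining $k$ instead on $\Omega$, and keeping it afterwards, is feasible and raises $\bU_{t+1}$ by at least
\[
\EE\big[\ind_\Omega\{P_{k,t}\chi(W_{k,t})-P_{j,t}\chi(W_{j,t})\}\big]>0 .
\]
This contradicts uniform optimality.
\end{proof}

\section{Proof of Results in Sections~\ref{sec:fdr} and~\ref{sec:agg}}

\subsection{Proof sketch and conventions}
We compare every procedure with $\delta_0$. A stream is \emph{early} if it has been deactivated before reaching the threshold $A$, and \emph{held} if it has reached $A$ but is still active. Early streams are gains and held streams are losses. Appendix~\ref{app:single} estimates how many streams lie near the threshold, and Appendix~\ref{app:size} estimates $\Gamma$. Appendix~\ref{app:env} shows that the largest possible gain at time $t$ is $\gamma_t+o(\Gamma)$. Appendix~\ref{app:held} shows that a gain of this order requires many held streams shortly before. The theorems are assembled in Appendix~\ref{app:final}.

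We take $\alpha$ small enough in terms of $\kappa$. The density bound gives $\PP(|\ell_k-x|\ge1/(4\kappa))\ge1/2$ for every $x$. Hence $\operatorname{Var}\ell_k\ge c$ and $\EE\ell_k=\EE(\ell_k+e^{-\ell_k}-1)\ge c$. Together with the exponential moment, this shows that $\sigma_k\asymp\sqrt A$ and $D_-\le D_k\le D_+$ for positive constants $D_\pm$ depending only on $\kappa$. Put
\[
m=\lceil\log^2A\rceil,\qquad n_0=\lceil4m/D_-\rceil,\qquad r_0=3\log A\le m .
\]
Note that $e^{-cm}$ is smaller than any fixed power of $1/A$. Define
\[
M_{k,t}=\max_{1\le s\le t}\Lambda_{k,s},\qquad g_{k,t}=A-M_{k,t},\qquad f^*=\max_{t\in\{1,2,\dots\}}f(t).
\]
Thus $T_k>t$ if and only if $g_{k,t}>0$.

Call $t_k=A/D_k$ the centre of stream $k$, and let $n^*$ be the largest number of centres in a closed interval of length $\sqrt A$. We have $f_k(x)\le CA^{-1/2}e^{-c(x-t_k)^2/A}$ for all real $x$, and $f_k(x)\ge cA^{-1/2}$ for $|x-t_k|\le\sqrt A$. Therefore
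\begin{equation}\label{eq:nstar}
cn^*/\sqrt A\le f^*\le\sup_{x\in\mathbb R}f(x)\le Cn^*/\sqrt A .
\end{equation}
Call stream $k$ \emph{critical} at time $t$ if $|D_kt-A|\le m\sqrt A$. All centres lie in $[A/D_+,A/D_-]$, so \eqref{eq:nstar} gives
\begin{equation}\label{eq:count}
\frac c{\sqrt A}\le f^*\le\frac{CK}{\sqrt A},\qquad K\le CAf^*,\qquad \#\{k\text{ critical at }t\}\le Cm\sqrt A\,f^* .
\end{equation}
In particular, $K\alpha$, $Ke^{-cm}$ and $KA^{-3}$ are all $o(f^*)$.

We use the following published results.

\begin{fact}\label{fact:clt}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean $0$, variance $1$ and $\beta_3=\EE|\xi_1|^3$, and with a density bounded by $b$. There is an absolute constant $C'$ such that the density of $n^{-1/2}\sum_{i\le n}\xi_i$ is uniformly within $C'b^2\beta_3/\sqrt n$ of $\phi$ \cite[Theorem~1.1]{bg}. Its distribution function is uniformly within $C'\beta_3/\sqrt n$ of $\Phi$ (the Berry--Esseen theorem).
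\end{fact}

\begin{fact}[Bernstein's inequality]\label{fact:bern}
If $\xi_i$ are i.i.d.\ and $\EE e^{|\xi_1|/\kappa}\le\kappa$, then for $x>0$,
$\PP(|\sum_{i\le n}(\xi_i-\EE\xi_i)|\ge x)\le2\exp\{-c\min(x,x^2/n)\}$.
\end{fact}

\subsection{Streams near the threshold}\label{app:single}
We drop the index $k$ when discussing one stream. Put $\lambda_r=\log L_r$ and
\[
Z_t=\Lambda_{2m}+\sum_{r=2m+1}^t(\lambda_r+d),\qquad t\ge2m .
\]
Approximating the log-odds by a random walk is classical \cite{tv}; we need a quantitative version. For a large constant $C_0=C_0(\kappa)$, call the stream \emph{regular} if its path is of one of the following two types.

\emph{Type I:} $\tau=\infty$ and $\Lambda_t<A/2$ for all $t$.

\emph{Type II:} $\tau\le m$ and
\begin{align}
&-C_0m\le\Lambda_{2m}\le M_{2m}\le C_0m,\label{eq:Ra}\\
&|\Lambda_t-Z_t|\le A^{-4} &&(t\ge2m),\label{eq:Rb}\\
&|\Lambda_t-\Lambda_s-D(t-s)|\le m+D(t-s)/2 &&(2m\le s\le A^2,\ t\ge s),\label{eq:Rc}\\
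&|\Lambda_t-Dt|\le m\sqrt A/2 &&(2m\le t\le4A/D).\label{eq:Rd}
\end{align}

\begin{lemma}\label{lem:reg}
Each stream is irregular with probability at most $Ce^{-cm}$. Suppose that a stream is regular, $t\le A^2$ and $M_t\ge A/2$. Then it is of type II, $t\ge cA$, and $M_t=\max_{t-n_0\le s\le t}\Lambda_s$. If moreover $M_t\ge A-r_0$ and $n_0\le u\le A^{1/10}$, then $\Lambda_{t-u}\ge A-2D_+u$.
\end{lemma}

\begin{proof}
We have $\PP(m<\tau<\infty)\le e^{-cm}$. If $T'$ is the first time at which $\Lambda_t\ge A/2$, then
\[
\PP(\tau=\infty,\,T'<\infty)\le\sum_t\EE[(1-W_t)\ind(T'=t)]\le e^{-A/2}.
\]
Now condition on $\tau=j\le m$. By \eqref{eq:odds},
\[
M_{2m}\le Cm+\sum_{r\le2m}\lambda_r^+,\qquad \Lambda_{2m}\ge-Cm-\sum_{j<r\le2m}|\lambda_r| .
\]
Before the change $\EE e^{\lambda_r}=1$, and after it Assumption~\ref{as:reg} applies. So the exponential Markov inequality gives \eqref{eq:Ra} outside an event of probability $Ce^{-cm}$.

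For $t>j$ let $\Theta_t=\bar\pi_t\exp(\Lambda_t-\sum_{r=j+1}^t\lambda_r)$. By \eqref{eq:odds}, $\Theta_t\ge\pi_j$ and $\Theta_{t+1}-\Theta_t=\pi_t\exp(-\sum_{r=j+1}^t\lambda_r)$. This increment is positive and has mean $\pi_t$. Hence
\[
\EE\log\frac{\Theta_\infty}{\Theta_{2m}}\le\frac1{\pi_j}\sum_{2m\le t<\infty}\pi_t\le\frac{(1-\theta)^m}{\theta}.
\]
We have
\[
\Lambda_t-Z_t=\log(\Theta_t/\Theta_{2m})+\{\log(\bar\pi_{2m}/\bar\pi_t)-d(t-2m)\}.
\]
The term in braces vanishes if $\rho=1$ and lies in $[0,\kappa(1-\theta)^{2m}]$ otherwise. So Markov's inequality gives \eqref{eq:Rb} outside an event of probability $Ce^{-cm}$.

By Fact~\ref{fact:bern}, $\PP(|Z_{s+n}-Z_s-Dn|>m/2+Dn/2)\le2e^{-c(m+n)}$. A union bound over $n\ge1$ and $s\le A^2$, with \eqref{eq:Rb}, gives \eqref{eq:Rc}. Taking $x=m\sqrt A/4$ and $n\le4A/D$ in Fact~\ref{fact:bern}, and using \eqref{eq:Ra} and \eqref{eq:Rb}, gives \eqref{eq:Rd} in the same way. This proves the first claim.

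A regular stream with $M_t\ge A/2$ is of type II. By \eqref{eq:Ra} and \eqref{eq:Rc}, $M_t\le Cm+3Dt/2$, so $t\ge cA$. The maximum is not attained before time $2m$, by \eqref{eq:Ra}. It is not attained at $s\in[2m,t-n_0)$, since $\Lambda_t-\Lambda_s\ge Dn_0/2-m>0$ there. For the last claim, the maximum is attained in $[t-u,t]$, so \eqref{eq:Rc} gives $\Lambda_{t-u}\ge A-r_0-m-3Du/2$. Finally, $r_0+m\le2m\le D_+u/2$.
\end{proof}

\begin{lemma}\label{lem:llt}
Let $t\ge1$ and $1\le b\le A^{1/5}$, and let $Y_k$ be either $\Lambda_{k,t}$ or $M_{k,t}$. Then
\begin{align}
\sum_k\sup_{A-b\le x\le y\le A+b}\big|\PP(x\le Y_k<y)-(y-x)f_k(t)\big|&\le Cb(b+m)mf^*/\sqrt A,\label{eq:local}\\
\sum_k\sup_{|x-A|\le b}\big|\PP(Y_k\ge x)-F_k(t)\big|&\le C(b+m)mf^* .\label{eq:global}
\end{align}
If $2n_0\le u\le A^{1/10}$, $2m+u\le t\le A^2$ and $\Omega\in\cG_{t-u}$, then for every $k$,
\begin{equation}\label{eq:anti}
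\PP(\Omega,\ 0<g_{k,t}\le r_0)\le Cr_0u^{-1/2}\,\PP(\Omega)+Ce^{-cm}.
\end{equation}
\end{lemma}

\begin{proof}
First let the stream be non-critical. If $Dt<A-m\sqrt A$, then $Y<A-b$ on all regular paths, by \eqref{eq:Ra} and \eqref{eq:Rd}. If $Dt>A+m\sqrt A$, then $Y<A-b$ on paths of type I and $Y>A+b$ on paths of type II. For the latter, use \eqref{eq:Rd} when $t\le4A/D$, and \eqref{eq:Ra} and \eqref{eq:Rc} otherwise. In the two cases $F_k(t)$ is within $Ce^{-cm}$ of $0$ and of $\rho$, respectively, and $f_k(t)\le Ce^{-cm}$. So the stream contributes at most $Cbe^{-cm}$ to either sum.

Now let the stream be critical. Paths of type I have $Y<A/2$, so we condition on $\{\tau\le m\}$, which has probability $\rho+O(e^{-cm})$. Let $\tilde Y=Z_t$ if $Y=\Lambda_t$, and $\tilde Y=\max_{t-n_0\le s\le t}Z_s$ if $Y=M_t$. Write
\[
\tilde Y=\Sigma+\zeta,\qquad \Sigma=Z_{t-n_0}-Z_{2m}.
\]
Then $\Sigma$ is a sum of $n=t-n_0-2m$ independent copies of $\ell+d$, and is independent of $\zeta$. On paths of type II, \eqref{eq:Ra}--\eqref{eq:Rd} and Lemma~\ref{lem:reg} give $|Y-\tilde Y|\le A^{-4}$ and $|\zeta|\le Cm$.

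The mean of $\Sigma$ is $Dt+O(m)$. Since $n=A/D+O(m\sqrt A)$, its standard deviation is $\sigma+O(m)$. For $\varsigma\asymp\sqrt A$, the functions $\phi(w/\varsigma)/\varsigma$ and $\Phi(w/\varsigma)$ of $(w,\varsigma)$ have gradients $O(A^{-1})$ and $O(A^{-1/2})$, uniformly in $w$. By Fact~\ref{fact:clt}, whenever $|w-A|\le b+Cm$, the density of $\Sigma$ at $w$ and the probability $\PP(\Sigma\ge w)$ are respectively
\[
f_k(t)/\rho+O\big((b+m)/A\big)\qquad\text{and}\qquad F_k(t)/\rho+O\big((b+m)/\sqrt A\big).
\]
Conditioning on $\zeta$ shows that the stream contributes at most $Cb(b+m)/A$ to \eqref{eq:local} and at most $C(b+m)/\sqrt A$ to \eqref{eq:global}. Both bounds now follow from \eqref{eq:count}.

For \eqref{eq:anti}, a regular stream with $0<g_{k,t}\le r_0$ has $\tau\le m$, and $\max_{t-n_0\le s\le t}Z_s$ lies in a fixed interval of length $r_0+2A^{-4}$. Write this maximum as $(Z_{t-n_0}-Z_{t-u})+\zeta'$. Given $\tau\le m$, the first term is independent of $(\cG_{t-u},\zeta')$. It has at least $u/2$ summands, so its density is at most $Cu^{-1/2}$ by Fact~\ref{fact:clt}. This proves \eqref{eq:anti}.
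\end{proof}

For integers $u$ with $n_0\le u\le A^{1/10}$, let $\cN_s(u)=\{k:|\Lambda_{k,s}-A|\le2D_+u\}$, and let this set be empty for $s\le0$. Then
\begin{equation}\label{eq:near}
\EE|\cN_s(u)|\le Cuf^*,\qquad \sum_{s\le A^2}\EE|\cN_s(u)|\le CuK .
\end{equation}
The first bound follows from \eqref{eq:local}. For the second, \eqref{eq:Rc} shows that a regular stream belongs to $\cN_s(u)$ for at most $Cu$ values of $s\le A^2$, and irregular streams contribute at most $CKA^2e^{-cm}$. Moreover, for $t\le A^2$, Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:back}
k\text{ regular},\quad g_{k,t}\le r_0,\quad T_k>t-u\qquad\Longrightarrow\qquad k\in\cN_{t-u}(u).
\end{equation}

\subsection{The size of \texorpdfstring{$\Gamma$}{Gamma}}\label{app:size}
Call the model \emph{sparse} if $f^*\le A^{-1/4}$, and \emph{dense} otherwise. Call a time $t$ \emph{busy} if $f(t)\ge f^*/m$. Non-critical streams contribute at most $CKe^{-cm}\le f^*/(2m)$ to $f(t)$. At a busy time, the critical streams therefore contribute at least $f(t)/2$, and in particular $cA\le t\le CA$. Put $\mu_t=\log\{F(t)/(1+f(t))\}$.

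\begin{lemma}\label{lem:size}
We have
\begin{equation}\label{eq:size}
cf^*\le\Gamma\le f^*\log\Big(1+\frac K{1+f^*}\Big)\le Cf^*\log A,
\end{equation}
and $\gamma_t=o(f^*)$ if $t$ is not busy. In a dense model, $\Gamma\ge cf^*\log A$, and every busy $t$ satisfies
\begin{equation}\label{eq:dense}
F(t)\ge c\sqrt A\,f^*/m^2,\qquad \tfrac15\log A\le\mu_t\le2\log A,\qquad \gamma_t=f(t)\mu_t+O(f^*).
\end{equation}
\end{lemma}

\begin{proof}
The function $x\mapsto x\log\{1+K/(1+x)\}$ is increasing, and its value at $f(t)$ bounds $\gamma_t$. With $K\le CAf^*$, this gives the upper bounds in \eqref{eq:size}. It also gives $\gamma_t\le(f^*/m)\log(1+CAm)=o(f^*)$ when $t$ is not busy.

Let the model be dense and $t$ busy. The inequality $\Phi(z)\ge c\phi(z)/(1+|z|)$ gives $F_k(t)\ge c\sqrt Af_k(t)/m$ for critical $k$. Thus $F(t)\ge c\sqrt Af(t)/m$, which yields the first bound in \eqref{eq:dense}. It also yields
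\[
cA^{1/4}/m^2\le\tfrac12\min\{F(t),F(t)/f(t)\}\le e^{\mu_t}\le K/f(t)\le CAm,
\]
and hence the second. The variable $B_k(t)$ has mean in $[F(t)-1,F(t)]$ and variance at most $F(t)$. By Chebyshev's and Jensen's inequalities,
\[
\Big(1-\frac C{F(t)}\Big)(\mu_t-\log2)\le\EE\log\Big(1+\frac{B_k(t)}{1+f(t)}\Big)\le\mu_t+\log2 .
\]
Since $\mu_t\le\log F(t)$, the third claim in \eqref{eq:dense} follows. Choosing $t$ with $f(t)=f^*$ gives $\Gamma\ge cf^*\log A$.

Let the model be sparse, so that $f(t)\le1$. If $n^*\ge2$, take an integer $t$ in an interval of length $\sqrt A$ containing $n^*$ centres. Each of these $n^*$ streams has $f_k(t)\ge c/\sqrt A$ and $\PP(B_k(t)\ge1)\ge c$. If $n^*=1$, the same two bounds hold for the stream $k$ with the largest centre at $t=\lceil t_k\rceil$, because $K\ge2$. In both cases $\Gamma\ge cn^*/\sqrt A\ge cf^*$.
\end{proof}

\subsection{The best performance at a given time}\label{app:env}
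Define
\[
\psi(x)=\frac{e^x-1}{1+e^{x-A}},\qquad\text{so that}\qquad \frac{1-W_{k,t}}\alpha-1=\psi(A-\Lambda_{k,t}).
\]
The function $\psi$ is increasing, with $\psi(0)=0$ and $\psi\ge-1$, and $\psi(r)\ge e^r/4$ for $1\le r\le A$. The constraint $\mathrm{LFDR}_t\le\alpha$ is equivalent to
\begin{equation}\label{eq:constraint}
\sum_{k:N_k=t}\psi(A-\Lambda_{k,t})\le0 .
\end{equation}
Thus clear detections pay for doubtful ones. This budget interpretation is familiar from online multiple testing \cite{fs,gsw}. Summing \eqref{eq:constraint} over $t$ and using $\psi\ge-1$ gives
\begin{equation}\label{eq:total}
\sum_{k:N_k<\infty}\psi(A-\Lambda_{k,N_k})^+\le K .
\end{equation}

For $\delta\in\Da$, define the early set, the held set and the gain by
\[
\cE_t=\{k:N_k\le t<T_k\},\qquad \cH_t=\{k:T_k\le t<N_k\},\qquad G_t(\delta)=\bU_t(\delta)-\bU_t(\delta_0).
\]
Both sets are $\cG_t$-measurable, and they are empty for $t\le0$. By Example~\ref{ex:fdr},
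\begin{equation}\label{eq:gain}
G_t(\delta)=\sum_k\PP(\tau_k<t,\ k\in\cE_t)-\sum_k\PP(\tau_k<t,\ k\in\cH_t).
\end{equation}
Since $\PP(T_k\le t\le\tau_k)\le\EE[(1-W_{k,T_k})\ind(T_k<\infty)]\le\alpha$, it follows that
\begin{equation}\label{eq:gain2}
G_t(\delta)\le\EE|\cE_t|\qquad\text{and}\qquad G_t(\delta)\le\EE|\cE_t|-\EE|\cH_t|+K\alpha .
\end{equation}

For $0\le s<t$, put $\Xi_{s,t}=|\cH_s|+\#\{k:s<T_k\le t\}$, and sum \eqref{eq:constraint} over the times in $(s,t]$. A stream of $\cE_t$ deactivated in this period contributes at least $\psi(g_{k,t})>0$. Any other stream deactivated in this period has $T_k\le t$ and $N_k>s$. It is therefore counted in $\Xi_{s,t}$, and it contributes at least $-1$. Hence
\begin{equation}\label{eq:budget}
\sum_{k\in\cE_t:\,N_k>s}\psi(g_{k,t})\le\Xi_{s,t}.
\end{equation}
For $1\le r\le r_0$, count the streams with $0<g_{k,t}\le r$ by \eqref{eq:local}, and those with $g_{k,t}>r$ by \eqref{eq:budget}. This gives
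\begin{equation}\label{eq:split}
\EE\,\#\{k\in\cE_t:N_k>s\}\le rf(t)+4e^{-r}\,\EE\,\Xi_{s,t}+o(f^*).
\end{equation}

\begin{lemma}\label{lem:upper}
For every $\delta\in\Da$ and every $t$, $\EE|\cE_t|\le\gamma_t+o(\Gamma)$. If $t$ is not busy, then $\EE|\cE_t|=o(f^*)$.
\end{lemma}

\begin{proof}
If $t$ is not busy, use \eqref{eq:split} with $s=0$, $r=r_0$ and $\Xi_{0,t}\le K$.

Let $t$ be busy, and put $B^{(k)}=\#\{j\ne k:T_j\le t\}$. By \eqref{eq:budget} with $s=0$, at most $4KA^{-3}$ streams of $\cE_t$ have $g_{k,t}>r_0$. Every other $k\in\cE_t$ satisfies $\psi(g_{k,t})\le B^{(k)}$, and so $g_{k,t}\le\log(1+B^{(k)})+e^{r_0-A}$. As $B^{(k)}$ is independent of stream $k$, \eqref{eq:local} gives
\begin{equation}\label{eq:single}
\EE|\cE_t|\le\sum_kf_k(t)\,\EE\big[r_0\wedge\log(1+B^{(k)})\big]+o(f^*).
\end{equation}
By \eqref{eq:global}, $\sum_j|\PP(T_j\le t)-F_j(t)|\le Cm^2f^*$.

In a sparse model, we can therefore couple $B^{(k)}$ and $B_k(t)$ so that they differ with probability at most $Cm^2A^{-1/4}=o(1/r_0)$. Also, $\log(1+B)\le\log\{1+B/(1+f(t))\}+f(t)$ for $B\ge0$. So \eqref{eq:single} is at most $\gamma_t+o(f^*)$.

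In a dense model, \eqref{eq:dense} gives $\EE\,\Xi_{0,t}\le F(t)+Cm^2f^*\le2F(t)$. If $f(t)\le1$, apply Jensen's inequality in \eqref{eq:single}. If $f(t)>1$, apply \eqref{eq:split} with $s=0$ and $r=\mu_t$. In both cases $\EE|\cE_t|\le f(t)\mu_t+Cf^*$, which equals $\gamma_t+o(\Gamma)$ by Lemma~\ref{lem:size}.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $t$ there is a nonrandomized $\delta\in\Da$ with $G_t(\delta)\ge\gamma_t-o(\Gamma)$.
\end{lemma}

\begin{proof}
If $t$ is not busy, take $\delta_0$. Otherwise put $s=t-n_0$ and define $\delta$ as follows.
\begin{enumerate}
\item Deactivate nothing before time $s$.
\item At time $s$, call $k$ a \emph{donor} if $\Lambda_{k,s}\ge A+2m$, and a \emph{candidate} if $A-2D_+n_0\le\Lambda_{k,s}<A+2m$. If there are candidates, form disjoint groups in index order. Each group consists of one candidate and $\lfloor\#\text{donors}/\#\text{candidates}\rfloor$ donors.
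\item At each time $s'\in[s,t]$, deactivate every active group over which the sum of $\psi(A-\Lambda_{k,s'})$ is at most $0$.
\item At time $t$, also deactivate every other active stream with $\Lambda_{k,t}\ge A$. Deactivate nothing afterwards.
\end{enumerate}
Constraint \eqref{eq:constraint} holds on every path, so $\delta\in\Da$.

Let $B_k'$ and $J_k$ be the numbers of donors and of candidates other than $k$, and put
\[
\varrho_k=r_0\wedge\log\Big(1+(1-2e^{-m})\Big\lfloor\frac{B'_k}{1+J_k}\Big\rfloor\Big)\ge0 .
\]
This variable is independent of stream $k$. Call $k$ \emph{spoiled} if it is irregular, or if it is a candidate whose group contains an irregular donor. The number of spoiled streams is at most twice the number of irregular ones, so its mean is $o(f^*)$.

We claim that an unspoiled $k$ with $g_{k,t}\le\varrho_k$ has $\tau_k<t$ and $N_k\le t$. By Lemma~\ref{lem:reg}, such a stream has $\tau_k\le m$, is a donor or a candidate, and attains $M_{k,t}$ at some time $s'\in[s,t]$. By \eqref{eq:Rc}, a regular donor has log-odds at least $A+m$ throughout $[s,t]$. So if $k$ is a donor, it is deactivated by time $t$. If $k$ is a candidate, then at time $s'$ each of its donors contributes at most $\psi(-m)\le-(1-2e^{-m})$ to the group sum, while $k$ contributes at most $\psi(\varrho_k)\le e^{\varrho_k}-1$. The sum is at most $0$, so the group is deactivated by time $s'$. This proves the claim.

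The claim shows in particular that $\cH_t$ contains only spoiled streams. By \eqref{eq:gain} and \eqref{eq:local},
\begin{equation}\label{eq:lower}
G_t(\delta)\ge\sum_k\PP(0<g_{k,t}\le\varrho_k)-o(f^*)=\sum_kf_k(t)\,\EE\varrho_k-o(f^*).
\end{equation}
Candidates lie in $\cN_s(n_0)$, so $\EE J_k\le Cmf^*$. Since $F_j'=D_jf_j$, \eqref{eq:nstar} gives $F(t)-F(s)\le Cmf^*$. Together with \eqref{eq:global} at time $s$, this gives
\[
\sum_j|\PP(j\text{ is a donor})-F_j(t)|\le Cm^2f^* .
\]

In a sparse model, $\log K\le r_0$. Under a suitable coupling, $J_k=0$ and $B_k'=B_k(t)$ outside an event of probability $o(1/r_0)$. Thus $\EE\varrho_k\ge\EE\log(1+B_k(t))-o(1)$, and \eqref{eq:lower} is at least $\gamma_t-o(f^*)$.

In a dense model, \eqref{eq:dense} gives $\EE B_k'=(1+o(1))F(t)\to\infty$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ we have $B'_k\ge F(t)/2$ and $J_k\le m^2f^*\le m^3f(t)$. On that event $\varrho_k\ge\mu_t-C\log m$. Hence $\EE\varrho_k\ge(1-o(1))\mu_t$, and Lemma~\ref{lem:size} completes the proof.
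\end{proof}

\subsection{Early detections require held streams}\label{app:held}
For $\delta\in\Da$ and $t\le A^2$, let $\cE_t'$ be the set of regular $k\in\cE_t$ with $\Lambda_{k,N_k}\ge A-r_0$. By \eqref{eq:total} and Lemma~\ref{lem:reg},
\begin{equation}\label{eq:Eprime}
\EE|\cE_t|\le\EE|\cE_t'|+CKA^{-3}.
\end{equation}
A stream $k\in\cE_t'$ is of type II and has $N_k\ge cA$. By \eqref{eq:Rc}, $A>\Lambda_{k,t}\ge A-r_0-m+D_k(t-N_k)/2$. Therefore
\begin{equation}\label{eq:recent}
k\in\cE_t'\qquad\Longrightarrow\qquad t\ge cA,\quad N_k>t-n_0,\quad 0<g_{k,t}\le r_0 .
\end{equation}
So the early streams that matter were deactivated recently, and only the recent budget can have paid for them.

\begin{lemma}\label{lem:held}
Let $\delta\in\Da$ and $t\le A^2$.
\begin{enumerate}
\item[(a)] With $\eta=\EE|\cH_{t-n_0}|$, we have $\EE|\cE_t|\le f^*\{\log(m+\eta/f^*)+C\}$.
\item[(b)] If $f^*\le1$ and $2n_0\le u\le A^{1/10}$, then
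\[
\EE|\cE_t|\le Cr_0u^{-1/2}\,\EE|\cH_{t-u}|+\big(\EE|\cN_{t-u}(u)|\big)^2+CKA^{-3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Eprime} and \eqref{eq:recent}, it suffices to bound $\EE|\cE_t'|$ for $t\ge cA$.

(a) Put $s=t-n_0$. By \eqref{eq:back}, regular streams with $s<T_k\le t$ lie in $\cN_s(n_0)$. So $\EE\,\Xi_{s,t}\le\eta+Cmf^*$ by \eqref{eq:near}. Now apply \eqref{eq:split} with $r=\log(m+\eta/f^*)$. This value lies in $[1,r_0]$ because $\eta\le K\le CAf^*$.

(b) Put $s=t-u$ and $\cN=\cN_s(u)$. Here $K\le CA$, so the event that some stream is irregular contributes at most $CK^2e^{-cm}\le KA^{-3}$. Suppose that all streams are regular and $k\in\cE_t'$. Then $k\in\cN$ by \eqref{eq:back}, and $\Xi_{s,t}>0$ by \eqref{eq:budget}. Thus either $\cH_s\ne\emptyset$, or some $j\ne k$ has $s<T_j\le t$. In the second case $j\in\cN$, again by \eqref{eq:back}. It follows that
\[
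|\cE_t'|\le|\cN|(|\cN|-1)+\sum_k\ind\big(\cH_s\ne\emptyset,\ \cN=\{k\},\ 0<g_{k,t}\le r_0\big).
\]
The streams are independent, so the first term has mean at most $(\EE|\cN|)^2$. The events $\{\cH_s\ne\emptyset,\ \cN=\{k\}\}$ are disjoint and belong to $\cG_s$. By \eqref{eq:anti}, the sum has mean at most $Cr_0u^{-1/2}\PP(\cH_s\ne\emptyset)+CKe^{-cm}$. Finally, $\PP(\cH_s\ne\emptyset)\le\EE|\cH_s|$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:cum} and Corollary~\ref{cor:iid}}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that, for $\delta\in\Da$, $t\ge1$ and $0\le\beta\le1/40$,
\begin{equation}\label{eq:key}
\max_{s<t}\EE|\cH_s|\le3A^\beta\Gamma\qquad\Longrightarrow\qquad G_t(\delta)\le\EE|\cE_t|\le(C\beta+o(1))\Gamma .
\end{equation}
If $t$ is not busy, this follows from Lemma~\ref{lem:upper}. So let $t$ be busy, which implies $t\le A^2$. In a dense model, Lemma~\ref{lem:held}(a) and \eqref{eq:size} give $\EE|\cE_t|\le f^*(\beta\log A+C\log m)$, while $\Gamma\ge cf^*\log A$. In a sparse model, Lemma~\ref{lem:held}(b) with $u=\lfloor A^{1/10}\rfloor$ and \eqref{eq:near} give
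\[
\EE|\cE_t|\le Cr_0A^{\beta-1/20}\,\Gamma+CA^{1/5}(f^*)^2+o(f^*)=o(\Gamma).
\]
This proves \eqref{eq:key}.

(a) By \eqref{eq:gain2} and Lemmas~\ref{lem:upper} and~\ref{lem:lower}, $\sup_{\delta\in\Da}G_t(\delta)=\gamma_t+o(\Gamma)$. By \eqref{eq:earlier}, $\sD$ has no held streams and $G_t(\sD)\ge0$. So \eqref{eq:key} with $\beta=0$ gives $G_t(\sD)=o(\Gamma)$. Subtracting, we obtain $\Delta_t(\sD)=\gamma_t+o(\Gamma)$ uniformly in $t$. The bounds on $\Gamma$ follow from \eqref{eq:size}, the monotonicity of $x\log\{1+K/(1+x)\}$, and $f^*\le CK/\sqrt A$.

(c) Choose $c\le1/40$ so small that $\beta=c\varepsilon$ satisfies $C\beta\le\varepsilon/2$ in \eqref{eq:key}. Suppose that $\bU_s(\delta)\ge\bU_s(\sD)-A^\beta\Gamma$ for all $s<t$. Then $G_s(\delta)\ge-A^\beta\Gamma$ by \eqref{eq:earlier}. By \eqref{eq:gain2} and Lemma~\ref{lem:upper},
\[
\EE|\cH_s|\le\EE|\cE_s|+K\alpha-G_s(\delta)\le2\Gamma+A^\beta\Gamma\le3A^\beta\Gamma .
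\]
Now \eqref{eq:key} gives $\bU_t(\delta)-\bU_t(\sD)\le G_t(\delta)<\varepsilon\Gamma$ for small $\alpha$. This is the contrapositive of (c).

(b) By (a), $\Delta(\sD)=(1+o(1))\Gamma$. Fix $\varepsilon\in(0,1/2)$, and suppose that $\Delta(\delta)\le(1-2\varepsilon)\Gamma$ for some $\delta\in\Da$. At a time $t$ with $\gamma_t=\Gamma$, we then have $\bU_t(\delta)\ge\bU_t(\sD)+\varepsilon\Gamma$ for small $\alpha$. By (c), $\Delta(\delta)>A^{c\varepsilon}\Gamma>\Gamma$, a contradiction. As $\varepsilon$ is arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
By \eqref{eq:earlier}, it suffices to bound $\sum_{s\le t}G_s(\delta)$.

We first dispose of the times $s>A^2$. Since $\bU_s(\delta)\le0$, we have $G_s(\delta)\le\sum_k\PP(\tau_k<s<T_k)$. On $\{\tau_k=j\}$ with $j<s$, \eqref{eq:odds} gives
\[
\Lambda_{k,s}\ge-C(1+j)+\sum_{r=j+1}^s\log L_{k,r}.
\]
For a small constant $c_1>0$ and $j\le c_1s$, Fact~\ref{fact:bern} thus gives $\PP(\Lambda_{k,s}<A\mid\tau_k=j)\le2e^{-cs}$. Also $\PP(c_1s<\tau_k<\infty)\le e^{-cs}$. So these times contribute at most $CKe^{-cA^2}$ in total, and we may assume that $t\le A^2$.

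\emph{The bound $CK$.} When $N_k<\infty$, put $x_k=A-\Lambda_{k,N_k}$. The definition of $\cE_s'$ and Lemma~\ref{lem:reg} give
\[
\sum_{s\le t}|\cE_s'|\le\sum_k(T_k-N_k)\ind_{\Omega_k},\qquad \Omega_k=\{\tau_k<N_k<T_k,\ x_k\le r_0\}.
\]
Condition on $\tau_k$ and $\cG_{N_k}$, which determine $\Omega_k$. On $\Omega_k$, the log-likelihood ratios after time $N_k$ are independent copies $\ell^{(1)},\ell^{(2)},\dots$ of $\ell_k$. Moreover, $\Lambda_{k,s+1}\ge\Lambda_{k,s}+\log L_{k,s+1}$ by \eqref{eq:odds}. By Fact~\ref{fact:bern}, the conditional mean of $T_k-N_k$ is therefore at most
\[
\sum_{n\ge0}\PP\big(\ell^{(1)}+\dots+\ell^{(n)}<x_k\mid x_k\big)\le C(1+x_k).
\]
On $\Omega_k$ we have $0<x_k\le2\psi(x_k)$, so $\sum_kx_k\ind_{\Omega_k}\le2K$ by \eqref{eq:total}. Hence $\sum_{s\le t}\EE|\cE'_s|\le CK$. With \eqref{eq:gain2} and \eqref{eq:Eprime}, this gives $\sum_{s\le t}G_s(\delta)\le CK$.

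\emph{The bound $CK^2A^{-1/2}\log^4A$.} We may assume that $K\log^4A\le\sqrt A$, so that $f^*\le1$. Since $r_0\le3\sqrt m$, we can take $u=\lceil C_2m\rceil\ge2n_0$ with a constant $C_2$ so large that the coefficient of $\EE|\cH_{t-u}|$ in Lemma~\ref{lem:held}(b) is at most $1$. By that lemma and \eqref{eq:gain2},
\[
G_s(\delta)\le\EE|\cH_{s-u}|-\EE|\cH_s|+\big(\EE|\cN_{s-u}(u)|\big)^2+CKA^{-3},\qquad s\le A^2 .
\]
Sum over $s\le t$. The terms involving $\cH$ telescope to a nonpositive number. By the two bounds in \eqref{eq:near}, the squares add up to at most $Cu^2f^*K$. Therefore
\[
\sum_{s\le t}G_s(\delta)\le Cm^2f^*K+CK/A\le CK^2A^{-1/2}\log^4A. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
By Theorem~\ref{thm:main}(b), it suffices to evaluate $\Gamma$. With $z=(Dt-A)/\sigma$, we have $f(t)=K\rho\phi(z)/\sigma$ and $B_k(t)\sim\mathrm{Bin}(K-1,\rho\Phi(z))$. The values of $z$ form a grid whose mesh tends to $0$ and whose left end tends to $-\infty$. For fixed $K$ we have $f^*\to0$, which gives the first formula.

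Let $K\to\infty$. We have $f^*\sim K\rho/(\sqrt{2\pi}\sigma)$ and $K/(1+f^*)\asymp K\wedge\sqrt A$, so \eqref{eq:size} gives the upper bound. For the lower bound, take the grid point nearest to $z=0$. There $f(t)=f^*$, and $B_k(t)\ge K\rho/4$ with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bg} S.~G. Bobkov and F.~G\"otze. Berry--Esseen bounds in local limit theorems. arXiv:2407.20744, 2024.

\bibitem{czp} J.~Chen, W.~Zhang and H.~V. Poor. A false discovery rate oriented approach to parallel sequential change detection problems. \emph{IEEE Transactions on Signal Processing}, 68:1823--1836, 2020.

\bibitem{cl} Y.~Chen and X.~Li. Compound sequential change-point detection in parallel data streams. \emph{Statistica Sinica}, 33:453--474, 2023. Numbering refers to arXiv:1909.05903.

\bibitem{dr} S.~Dandapanthula and A.~Ramdas. Multiple testing in multi-stream sequential change detection. arXiv:2501.04130, version of October 2026.

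\bibitem{fs} D.~P. Foster and R.~A. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{Journal of the Royal Statistical Society, Series B}, 70:429--444, 2008.

\bibitem{gsw} B.~Gang, W.~Sun and W.~Wang. Structure-adaptive sequential testing for online false discovery rate control. arXiv:2003.00113, 2020.

\bibitem{survey} T.~Halme and V.~Koivunen. Multi-stream quickest change detection: foundations and recent advances. arXiv:2604.18008, 2026.

\bibitem{kko} T.~Kamae, U.~Krengel and G.~L. O'Brien. Stochastic inequalities on partially ordered spaces. \emph{Annals of Probability}, 5:899--912, 1977.

\bibitem{lcl} Z.~Lu, Y.~Chen and X.~Li. Optimal parallel sequential change detection under generalized performance measures. \emph{IEEE Transactions on Signal Processing}, 70:5967--5981, 2022. Numbering refers to arXiv:2206.08435.

\bibitem{nhk} E.~Nitzan, T.~Halme and V.~Koivunen. Bayesian methods for multiple change-point detection with reduced communication. arXiv:2003.11062, 2020.

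\bibitem{page} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

\bibitem{shiryaev} A.~N. Shiryaev. On optimum methods in quickest detection problems. \emph{Theory of Probability and Its Applications}, 8:22--46, 1963.

\bibitem{tv} A.~G. Tartakovsky and V.~V. Veeravalli. General asymptotic Bayesian theory of quickest change detection. \emph{Theory of Probability and Its Applications}, 49:458--497, 2005.

\end{thebibliography}

\end{document}
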